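# Fairness and End-to-End Control over Unknown Network Layers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask when optimal fairness can be obtained by flow control alone, on top of a routing and scheduling policy that the sources neither know nor control. Sources cooperate, share a clock, have distinct indices, and may send null packets, but each sees only its own utility, arrivals, and feedback. Channels and arrivals are i.i.d., and utilities are concave and Lipschitz. Call a set of sessions deaf if the other sessions cannot affect the distribution of its feedback. For every throughput optimal policy that returns to its empty state when left idle, we prove that utility arbitrarily close to optimal is achievable for all demands and utilities if and only if the capacity region splits as a product across every deaf set. One algorithm, which uses no prices, attains this whenever it is attainable. When a session can detect that it has overloaded the network, a second algorithm comes within ε of optimal, with high probability, using a number of overload tests that is polynomial in the number of sessions and polylogarithmic in 1/ε. In contrast, over a policy that stabilizes only half of the capacity region, even centralized flow control can need exponential time to exploit that half.**

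***Index Terms*—Cross-layer design, distributed computing, fairness, flow control, queueing analysis, stochastic optimization.**

## I. Introduction

A connection through a heterogeneous network crosses equipment that its end points cannot reprogram. Basestations, switches, and relays run their own schedulers, typically designed to keep queues stable whenever the offered traffic can be supported. When it cannot, the sources must decide what to admit. It is important to know whether they can make this decision fairly by themselves, or whether fairness must be designed into every layer.

We consider the stochastic network model of Neely, Modiano, and Li [1]. There are $K$ sessions with arrival rates $\lambda_k$ and concave utilities $g_k$, and the network has capacity region $\Lambda$. The optimal utility $g^*$ is the value of the following problem:

$$\text{Maximize: } \sum_k g_k(r_k) \qquad \text{Subject to: } r\in\Lambda,\quad 0\le r_k\le\lambda_k \text{ for all } k. \tag{1}$$

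It is shown in [1] that $g^*$ can be approached, whether $\lambda$ is inside or outside $\Lambda$, by sources that watch only their own backlogs. That design is *cross-layer*. The network must run backpressure, because backpressure turns each source backlog into a correctly scaled price. In this paper the routing and scheduling policy, which we call the *network layer*, is given and unknown, and its feedback need not resemble a price.

Previous work on throughput optimal network layers is found in [2], [3], and price-based utility optimization is developed in [1], [4]–[7]. End-to-end algorithms are known for particular wireline layers. Window control over FIFO links is treated in [8], and loss-based control under a fair loss condition is treated in [9]. In both cases delay or loss plays the role of the price. Sources that react to different congestion signals can have multiple equilibria [11], and the method of [12] copes with unsuitable signals by pooling them over an overlay. An early impossibility result for decentralized flow control is given in [10].

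The closest work that assumes no price structure is on completely uncoupled learning. Marden, Young, and Pao [13] maximize welfare in finite games that satisfy an interdependence condition at every action profile. Ramakrishnan and Ramaiyan [14] extend this approach to utilities of time average rates. These results give sufficient conditions in a repeated game without queues, and they do not give polynomial convergence times.

The main contribution of our work is a necessary and sufficient condition for separating fair flow control from the layer beneath it. To our knowledge, no such condition was known. Under the model of Section III, we prove three results.

- Over a throughput optimal layer that resets when idle, end-to-end fairness is possible exactly when every deaf set of sessions is a factor of $\Lambda$ (Theorem 1).
- If a throughput optimal layer lets a session detect an overload that it causes, then polylogarithmically many tests in $1/\epsilon$ suffice (Theorem 2). For a fixed network satisfying a standard drift condition, one shared alarm bit yields average backlog $O(1/\epsilon)$ and learning time $\tilde O(1/\epsilon^2)$. This learning time is optimal up to logarithms.
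- If the layer stabilizes only $\frac12\Lambda$, there is no comparable polynomial time guarantee relative to $\frac12\Lambda$ (Theorem 3).

Several tools come from other areas. Signaling through contention is used in multi-player bandits [15] and studied as a covert channel in [16]. Our notion of deafness is a probabilistic form of noninterference with respect to strategies [17]. Convex minimization from approximate values is known [18]. We prove the version we need using the random finite difference idea of [19].

The next section gives two examples. Section III presents the characterization, which is proved in Section IV. Section V develops the fast algorithm, Section VI applies it to layers with Lyapunov drift, and Section VII treats imperfect layers.

## II. Fair Queueing and Downlink Examples

Suppose session 0 crosses an access link of rate 1 packet/slot and then three links of rate 2. Each of these three links is shared with its own one-hop session. The links use fair queueing [23]: each backlogged session is guaranteed one packet per slot, and unused service goes to the other. All utilities are $\ln(1+r)$, and $\lambda_0=1$.

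If the one-hop sessions have no traffic, the fair rate for session 0 is 1. If they have demand 2, the fair rate maximizes $\ln(1+r)+3\ln(3-r)$ and equals 0. However, packets of session 0 never wait at the shared links. Its acknowledgements are therefore the same in both cases, and so is its rate $r$. For $r\le0.62$ more than $0.2$ of utility is lost in the first case, and for $r\ge0.62$ more than $0.2$ is lost in the second. Thus no end-to-end algorithm is optimally fair over this layer, although the layer supports the whole capacity region.

Now consider the two-user downlink of [1], with ON probabilities $0.5$ and $0.6$ and maximum sum rate $0.8$. Suppose the longest ON queue is served. Either user alone can send at rate $0.45$, but if both do so, both queues grow. User 2 can therefore send at rate $0.45$, watch its own backlog, and learn whether user 1 is sending. The constraint that makes coordination necessary also provides a way to coordinate. We show that these two examples illustrate the only two possibilities.

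## III. End-to-End Control of Heterogeneous Networks

### A. The Network Layer

Time is slotted. Channel states $S(t)$ are i.i.d. over a finite set, with probabilities $\pi_S>0$. In state $S$, the vector of link rates (in packets) is chosen from a finite set $\Gamma_S$. Each source can inject up to $R$ packets per slot, where $R$ is at least the number its node can transmit in a slot. From now on, rates are measured in units of $R$ packets/slot.

The capacity region $\Lambda\subseteq[0,1]^K$ consists of the session rates that can be routed within some link rate vector in $\sum_S\pi_S\,\mathrm{conv}(\Gamma_S)$ [3]. It is compact, convex, and closed under decreasing coordinates. We assume $(\mu,\ldots,\mu)\in\Lambda$ for some $\mu>0$. Define the *load* of $x\ge0$ by

$$\phi(x)=\min\{t\ge0 : x\in t\Lambda\}.$$

The load is convex, homogeneous, and non-decreasing, and $\phi(x)\le\max_k x_k/\mu$.

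Consider any window of $T$ slots, with empirical channel frequencies $\hat\pi_S$. Let $\hat x$ be the rates of injected packets, $d$ the rates of packets both injected and delivered in the window, and $Q$ the total backlog at its end. Under any policy,

$$\phi(d)\le\max_S\frac{\hat\pi_S}{\pi_S},\qquad \phi(\hat x)\le\max_S\frac{\hat\pi_S}{\pi_S}+\frac{Q}{\mu RT}. \tag{2}$$

The first inequality holds because the delivered packets form a flow within link rates in $\sum_S\hat\pi_S\,\mathrm{conv}(\Gamma_S)$. The second follows from $\hat x_k\le d_k+Q/(RT)$.

A *network layer* is any time-invariant, possibly randomized, routing and scheduling policy that does not drop packets. Its state consists of the queues and any internal memory. It starts in an empty state and stays there until a packet is injected. Every slot, it gives source $k$ a feedback symbol from a finite alphabet. This symbol includes the number of session $k$ packets just delivered, and need include nothing else. Thus source $k$ knows its number $Y_k(t)$ of undelivered packets. We write $Q(t)=\sum_kY_k(t)$.

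A *steady input of rate $x$* has injections that are i.i.d. over slots with mean $x$, independent across sessions, and independent of the channels and the past.

*Definition 1:* A layer is *throughput optimal* if, from every reachable state, every steady input with $\phi(x)<1$ gives

$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb E\{Q(\tau)\}<\infty.$$

It *resets* if, from every reachable state and with no input, it returns to its initial state with probability 1.

Because $Q(\tau)^2-Q(\tau-1)^2\le2KR\,Q(\tau)$, this form of stability implies

$$\mathbb E\{Q(t)\}=O(\sqrt t). \tag{3}$$

### B. End-to-End Controllers and Deaf Sets

At most $R$ data packets arrive to each source per slot. Arrivals are i.i.d. over slots, independent across sessions, and independent of the channels. Utilities are concave, non-decreasing, and 1-Lipschitz, with $g_k(0)=0$.

An *end-to-end controller* has one rule for each source. Source $k$ knows $K$, $R$, its index, the slot number, and $g_k$. It observes its own arrivals and feedback and has private randomness. It may admit, store, or drop data. It may also inject null packets, which the layer cannot distinguish from data. Let $\bar r_k(t)$ be the expected rate of session $k$ data delivered in the first $t$ slots.

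*Definition 2:* A layer *admits end-to-end fairness* if for every $\epsilon>0$ there is an end-to-end controller such that, for all utilities and arrival distributions,

$$\liminf_{t\to\infty}\sum_kg_k(\bar r_k(t))\ge g^*-\epsilon.$$

This definition allows the controller to be tailored to the layer and the channel statistics, which strengthens our impossibility result.

A *strategy of horizon $T$* for a session is a deterministic rule that chooses its injections in the first $T$ slots from its own past feedback. There are finitely many for each $T$. For a profile $\sigma$ of strategies and a set $A$ of sessions, let $\mathcal L_A(\sigma)$ be the joint distribution of the feedback of $A$ over these slots, starting from the initial state. Let $x_A$ denote $x$ with its coordinates outside $A$ set to zero.

*Definition 3:* A set $A$ is *deaf* if, for every horizon, $\mathcal L_A(\sigma)$ does not depend on the strategies of sessions outside $A$. It is a *factor* if $x_A\in\Lambda$ and $x_{A^c}\in\Lambda$ imply $x\in\Lambda$. Equivalently, $A$ is a factor if

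$$\phi(x)=\max[\phi(x_A),\phi(x_{A^c})]\quad\text{for all }x\ge0. \tag{4}$$

In the fair queueing example, $\{0\}$ is deaf but is not a factor.

### C. Arbitrary Input Rates

Both of our algorithms handle unknown demands in the same way. Fix $\epsilon,\eta\in(0,1/2)$ and let $\nu=\epsilon/(6K)$. During $O(\nu^{-2}\ln(K/\eta))$ initial idle slots, source $k$ measures its arrival rate. It adds $\nu$ and truncates at 1 to obtain $\lambda_k^+$. By Hoeffding's inequality, with probability at least $1-\eta/2$,

$$\lambda_k\le\lambda_k^+\le\lambda_k+2\nu\quad\text{for all }k. \tag{5}$$

Define $h_k(x_k)=g_k(\min[x_k,\lambda_k^+])$, $h(x)=\sum_kh_k(x_k)$, and $h^*=\max_{x\in\Lambda}h(x)$.

Each algorithm then computes a *reservation* $z_k$ at source $k$. From that time on, the source admits each arriving packet independently with probability $\min[1,(1-\nu)z_k/\lambda_k^+]$ and drops the rest. This produces a steady input of some rate $r$.

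*Lemma 1:* If (5) holds, $z\in\Lambda$, and $h(z)\ge h^*-\epsilon/2$, then

$$\phi(r)\le1-\frac{\epsilon}{6K},\qquad\sum_kg_k(r_k)\ge g^*-\epsilon. \tag{6}$$

*Proof:* We have $r_k=(\lambda_k/\lambda_k^+)\min[(1-\nu)z_k,\lambda_k^+]$. Hence $r\le(1-\nu)z$ and $r_k\ge\min[z_k,\lambda_k^+]-3\nu$. The utility is thus at least $h(z)-\epsilon/2$, and $h^*\ge g^*$ by (5). □

Suppose an algorithm achieves (6) with probability at least $1-\eta$ over a throughput optimal layer. On that event the network is stable, and its congestion is that of the layer under the steady input $r$. By (3), Fatou's lemma, and Jensen's inequality, the limit in Definition 2 is at least $g^*-\epsilon-K\eta$.

### D. A Universal Algorithm

The first algorithm has integer parameters $m,n,\rho$. It runs in *frames*, each followed by $\rho$ slots in which all sources are silent.

An *experiment for session $j$* is a pair $(\sigma^0,\sigma^1)$ of profiles of horizon $m$ that differ only in the strategy of $j$. To *send* a bit $\beta$ from source $j$, the sources go through all experiments for $j$ in a fixed order. For each one they play three batches of $n$ frames, using $\sigma^0$, $\sigma^1$, and $\sigma^\beta$ respectively, with null packets. Only source $j$ needs to know $\beta$.

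A *broadcast* has $K$ phases. In each phase, every source sends its payload together with all feedback it received in the frames of earlier phases. Messages are padded to fixed lengths, so the timetable is known in advance. Section IV-B shows how source $k$ decodes a set $H(k)$ of sessions and the payloads of its members.

*End-to-End Control Algorithm 1 (E2E1):*

- *Measurement*—For each $x$ in the grid $\{0,1/m,\ldots,1\}^K$, run a frame of $n$ slots in which source $k$ injects a Binomial$(R,x_k)$ number of null packets per slot. Source $k$ *approves* $x$ if $Y_k\le n^{2/3}$ at the end of the frame.
- *Exchange*—Run one broadcast with a dummy payload to find the sets $H(k)$. Run a second in which the payload of source $k$ is $H(k)$, its approvals, and the values $h_k(i/m)$ rounded down to multiples of $1/m$.
- *Selection*—Source $k$ forms its *class* $\mathcal C=\{j\in H(k):H(j)=H(k)\}$. It considers the grid points supported on $\mathcal C$ and approved by all of $\mathcal C$. It picks the one with the largest rounded utility, breaking ties lexicographically, and takes coordinate $k$ as $z_k$.

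### E. Intuitive Description of the Policy

The sources do not know how the layer couples them, so they try every short interaction as a communication channel. The first two batches of an experiment are a training sequence. Some effects appear only in the joint feedback of several sessions, which is why raw feedback is relayed. Each source ends up hearing from every session that could affect it under any protocol. If deaf sets are factors, then sessions that cannot hear each other in both directions have nothing to negotiate.

### F. Algorithm Performance

*Theorem 1 (Separation):*

(a) If a layer admits end-to-end fairness, then every deaf set is a factor.

(b) Suppose a layer is throughput optimal and resets, and every deaf set is a factor. Then for all $\epsilon,\eta\in(0,1/2)$, algorithm E2E1 achieves (6) with probability at least $1-\eta$ when $m$, $n$, and $\rho$ are chosen large enough, in that order. The required values do not depend on the utilities or arrivals.

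Hence a throughput optimal layer that resets admits end-to-end fairness if and only if every deaf set is a factor.

The required parameters must depend on the layer. For example, suppose session 1 has priority on a shared link except in a very small random fraction of slots. Then $\{1\}$ is not deaf, but it can take arbitrarily long to notice a competitor. Section V gives a quantitative condition that rules this out.

## IV. Performance Analysis

### A. Necessity

Suppose $A$ is deaf and is not a factor. Choose $x\notin\Lambda$ with $x_A,x_{A^c}\in\Lambda$, and define

$$u=\sum_{k\notin A}x_k,\qquad v=\max\Big\{\sum_{k\notin A}r_k : r\in\Lambda,\ r\le x,\ r_A=x_A\Big\}.$$

The maximum is over a nonempty compact set that excludes $x$, so $v<u$. Let $\beta=(u-v)/(2K)$. Give sessions in $A$ the utility $\beta r$, and give the others the utility $r$.

Consider two instances with the same arrival distributions on $A$. In instance I the demand is $x_A$, and in instance II it is $x$. Suppose a controller is within $\epsilon$ of optimal in both. Let $\bar d(t)$ be the expected delivery rates, counting null packets. By (2) and convexity of $\phi$, every limit point of $\bar d(t)$ lies in $\Lambda$.

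In instance I all demand is supportable, and $\bar r_k(t)\le x_k$. Hence

$$\liminf_{t\to\infty}\bar d_k(t)\ge x_k-\epsilon/\beta\quad\text{for all }k\in A. \tag{7}$$

Conditioned on its arrivals and private randomness, each source follows a deterministic strategy. The strategies of $A$ have the same distribution in both instances. Since $A$ is deaf, so does its feedback, and (7) also holds in instance II.

In instance II, let $r^\epsilon$ be a limit point of the coordinatewise minimum of $\bar d(t)$ and $x$. This minimum dominates $\bar r(t)$, and $g^*\ge u$. So $r^\epsilon\in\Lambda$ has utility at least $u-\epsilon$.

If such a controller exists for every $\epsilon$, take a limit point $r$ of $r^\epsilon$ as $\epsilon\to0$. Then $r\in\Lambda$, $r\le x$, $r_A=x_A$, and $r$ has utility at least $u$. But every such vector has utility at most $\beta K+v<u$. This contradiction proves part (a). □

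### B. Decoding a Broadcast

If $A$ is not deaf, then changing outside strategies one at a time produces some $j\notin A$ and two profiles, differing only at $j$, that give different distributions $\mathcal L_A$. Fix $m\ge6K/\epsilon$ so large that every non-deaf set has such a witness of horizon $m$. For now, assume that every frame starts in the initial state.

*Lemma 2:* Each session $k$ belongs to a smallest deaf set $H(k)$. There is a decoding rule, independent of the layer, such that with probability tending to 1 as $n\to\infty$, every source $k$ recovers $H(k)$ and the payloads of its members.

*Proof:* Given the past, the $n$ frames of a batch are i.i.d. Their feedback takes values in a finite set that does not depend on $n$. By Hoeffding's inequality, the empirical distribution is within total variation distance $n^{-1/3}$ of the true one, except with probability $O(e^{-cn^{1/3}})$ for some $c>0$. Message lengths grow by a factor $O(n)$ per phase, so the number of batches is polynomial in $n$. Thus all batches are this accurate with probability tending to 1. Assume they are.

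Take $n$ so large that every nonzero distance between $\mathcal L_A(\sigma^0)$ and $\mathcal L_A(\sigma^1)$, over all sets and experiments, exceeds $4n^{-1/3}$. Consider an observer who knows the feedback of $A$ during one phase. The first two batches of an experiment then have empirical distance greater than $2n^{-1/3}$ exactly when $\mathcal L_A(\sigma^0)\ne\mathcal L_A(\sigma^1)$. In that case the third batch is strictly closer to the training batch for $\sigma^\beta$, and the observer learns $\beta$.

Let $A^+$ consist of $A$ and all sessions that have such an experiment. The observer can identify $A^+$ and read the messages that $A^+\setminus A$ sent in this phase.

Set $A_0=\{k\}$ and $A_{i+1}=A_i^+$. Source $k$ decodes the phases in reverse order. Suppose it knows the payloads of $A_i$ and their feedback in phases $1,\ldots,K-i$, as it does for $i=0$. By decoding phase $K-i$, it obtains the same information for $A_{i+1}$ and phases $1,\ldots,K-i-1$.

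The sets stop growing within $K-1$ steps, at a set $H(k)$ with $H(k)^+=H(k)$. This set is deaf by the choice of $m$. If $A$ is any deaf set containing $A_i$, then no session outside $A$ can change $\mathcal L_{A_i}$, so $A_{i+1}\subseteq A$. Hence $H(k)$ is contained in every deaf set that contains $k$. □

### C. Derivation of Theorem 1(b)

By minimality, $j\in H(k)$ implies $H(j)\subseteq H(k)$. Hence $H(j)=H(k)$ exactly when $j$ and $k$ belong to the same sets among $H(1),\ldots,H(K)$. The classes are therefore the cells of the partition generated by these sets. Each $H(k)$ is a factor, so repeated use of (4) gives

$$\phi(x)=\max_{\mathcal C}\phi(x_{\mathcal C}). \tag{8}$$

Let $x$ be a grid point supported on a class $\mathcal C$. If $\phi(x)<1$, then by (3) all of $\mathcal C$ approves it with probability tending to 1. If $\phi(x)>1$, then (2) and the law of large numbers show that the final backlog is at least a constant times $n$, with probability tending to 1. Some member of $\mathcal C$ then withholds approval. The grid is finite, so for large $n$ all these events, and both broadcasts, are as described with probability at least $1-\eta/4$.

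On this event the members of each class select the same point, and that point lies in $\Lambda$. By (8), $z\in\Lambda$. Let $x^*$ maximize $h$ on $\Lambda$, and let $x'$ be $(1-1/m)x^*$ rounded down to the grid. Every $x'_{\mathcal C}$ has load below 1 and is approved. Therefore

$$h(z)\ge h(x')-K/m\ge h^*-3K/m\ge h^*-\epsilon/2.$$

It remains to remove the assumption that frames start in the initial state. The number of frames does not depend on $\rho$, and each frame is of one of finitely many types. Since the layer resets, a large enough $\rho$ makes the actual and idealized runs agree with probability at least $1-\eta/4$. Lemma 1 completes the proof. □

## V. Fast Control from Overload Alarms

Algorithm E2E1 searches exhaustively. We now assume that a session can notice when it overloads a network that could carry everyone else. We assume nothing about the alarms in any other kind of overload.

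Write $\ell(x)=\ln\phi(x)$, and let $x_{-k}$ be $x$ with coordinate $k$ set to zero. In a *test frame* at rates $x\in[0,1]^K$, each source $j$ injects Binomial$(R,x_j)$ null packets per slot for a fixed number of slots, and is then silent until the frame ends.

*Definition 4:* A *$(\delta,p)$-test of length $W$* consists of a test frame of $W$ slots, a rule by which a source computes an *alarm* bit from its own observations, and a set of *quiet* states containing the initial state. From every quiet state, and for all $k$ and $x$ with $\ell(x_{-k})\le-\delta$, the following must hold together with probability at least $1-p$:

- The frame ends in a quiet state.
- Source $k$ has no alarm if $\ell(x)\le-\delta$.
- Source $k$ has an alarm if $\ell(x)\ge\delta$.

*Theorem 2:* There are absolute constants $c_0,C_0>0$ with the following property. Let $\epsilon,\eta\in(0,1/2)$ and

$$J=\ln\frac{K}{\epsilon\mu},\qquad\delta=\frac{c_0\,\epsilon\mu}{K^9J^2},\qquad F=C_0K^{11}J^2\ln\frac K\eta.$$

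Suppose a throughput optimal layer has a $(\delta,\eta/(4F))$-test of length $W$. Suppose the sources know $\mu$, the timing of the test frame, and the alarm rule. Then algorithm E2E2 below achieves (6) with probability at least $1-\eta$, after at most

$$FW+O\big(K^2\epsilon^{-2}\ln(K/\eta)\big)\text{ slots.}$$

The layer need not reset. We have not tried to reduce the powers of $K$.

The algorithm groups sessions into *clusters* whose members can communicate. Each cluster optimizes as if it had the network to itself. If the resulting rates fit together, they are nearly optimal. If they do not, the conflict yields a communication channel between two clusters, and these merge.

To *test $z$ at level $y$ with listener $k$* is to run a frame at rates $e^{-y}z$ and read the alarm of $k$. The test is *valid* if $\ell(z_{-k})\le y-\delta$. Every frame below has at most one listener and is valid as long as no earlier frame has failed. A frame without a listener will have $\ell(z)\le y-\delta$. We first argue as if no frame fails, so that

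$$\text{alarm}\ \Rightarrow\ \ell(z)>y-\delta,\qquad\text{no alarm}\ \Rightarrow\ \ell(z)<y+\delta. \tag{9}$$

### A. Sequential Admission

Let $\Delta\ge2\delta$, and suppose each source knows its own coordinate of $z$. The procedure FILL$(z,\Delta)$ starts with $B_0=\emptyset$. For $k=1,\ldots,K$, it tests $z_{B_{k-1}\cup\{k\}}$ at level $k\Delta$ with listener $k$. If there is an alarm, then $k$ is *rejected* and $B_k=B_{k-1}$. Otherwise $B_k=B_{k-1}\cup\{k\}$. Each source needs to remember only its own outcome.

By (9) and induction,

$$\ell(z_{B_k})\le k\Delta+\delta\le(k+1)\Delta-\delta, \tag{10}$$

so every test is valid. If some session is rejected, then $\ell(z)>0$. If none is, then $\ell(z)\le K\Delta+\delta$.

### B. Turning a Conflict into a Channel

A *wire* between sessions $j$ and $k$ consists of a vector $z$, a set $P$ containing neither session, and a level $y$ such that

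$$\ell(z_{P\cup\{j\}})\le y-\delta,\qquad\ell(z_{P\cup\{k\}})\le y-\delta,\qquad\ell(z_{P\cup\{j,k\}})\ge y+\delta. \tag{11}$$

A wire carries one bit in either direction in one frame. The members of $P$ and the listener transmit, and the other end transmits exactly when its bit is 1. By (11), the test is valid and the alarm equals the bit.

*Lemma 3:* Suppose the sessions are partitioned into clusters, each source knows the members of its cluster, and $z_{\mathcal C}\in\Lambda$ for every cluster $\mathcal C$. Run FILL$(z,7K\delta)$. After $O(K^3)$ further frames on a fixed timetable, every rejected session has a wire to a session in another cluster, and both ends know this.

*Proof:* Let $\Delta=7K\delta$. For each session $k$, with cluster $\mathcal C$, define $b=(k-1)\Delta+\delta$ and

$$P_j=B_{k-1}\cap(\mathcal C\cup\{1,\ldots,j\})\quad(0\le j<k),\qquad y_s=b+s\delta\quad(1\le s\le7K).$$

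Every source can decide from its own information whether it belongs to $P_j$. By (10), $\ell(z_{P_j})\le b\le y_s-\delta$.

Reserve a frame for each triple $(k,j,s)$. In it the members of $P_j$ transmit at level $y_s$. If $k$ was rejected, it also transmits and listens. These tests are all valid.

A rejected session $k$ selects a pair $(j,s)$ with two properties: it had no alarm with $P_{j-1}$ at level $y_{s-2}$, and it had an alarm with $P_j$ at level $y_{s+2}$.

To see that such a pair exists, let $v_j=\ell(z_{P_j\cup\{k\}})$. This sequence is non-decreasing. We have $v_0\le0<b$ because $z_{\mathcal C}\in\Lambda$, and $v_{k-1}>k\Delta-\delta$ because $k$ was rejected. Let $u_j$ be the point of $[b,k\Delta-\delta]$ nearest to $v_j$. The $u_j$ rise by $(7K-2)\delta$ in at most $K-1$ steps. So for some $j$,

$$v_{j-1}\le u_{j-1},\qquad u_{j-1}+7\delta<u_j\le v_j.$$

Take the least $s$ with $y_s\ge u_{j-1}+3\delta$. Then $3\le s\le7K-2$, $v_{j-1}\le y_{s-2}-\delta$, and $v_j\ge y_{s+2}+\delta$. This pair has both properties.

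For any pair that $k$ selects, (9) gives $v_{j-1}<y_s-\delta$ and $v_j>y_s+\delta$. In particular $P_j\ne P_{j-1}$, so $j\notin\mathcal C$ and $P_j=P_{j-1}\cup\{j\}$. Thus (11) holds with $P=P_{j-1}$ and $y=y_s$.

To inform $j$, reserve a second frame for each triple. The members of $P_j$ transmit at level $y_s$, session $j$ listens, and $k$ transmits only if it selected $(j,s)$. If $k$ is silent, there is no alarm. If $k$ transmits, then by (11) the test is valid for listener $j$ and raises an alarm. □

The algorithm applies Lemma 3 in each of $K$ epochs, and each source remembers its rate, outcome, and cluster from every epoch. A *sweep* has two frames, one per direction, for every epoch so far and every triple $(k,j,s)$ with $j\ge1$. In these frames the members of $P_{j-1}$ transmit at level $y_s$. They do so whether or not the triple is a wire, which they need not know.

A sweep has $O(K^4)$ frames and moves one bit each way over every wire. The clusters are the connected components of the graph of wires. Hence $K$ sweeps let every cluster compute the OR of one bit per member. By taking turns, members can announce arbitrary bits at a cost of $O(K^5)$ frames per bit. In particular, they can learn the membership of their cluster.

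### C. Optimization Within a Cluster

The length of a test depends on its precision. We therefore need an optimization method that tolerates errors nearly proportional to the target accuracy.

*Lemma 4:* Let $f$ be convex and continuous on $[0,1]^d$, with $\max f-\min f\le\Omega$. Let $0<\alpha\le\Omega$ and $G=\ln(1+4d\Omega/\alpha)$. Suppose $f$ can be evaluated with arbitrary errors of size at most $\xi=c\alpha/(d^6G^2)$, where $c$ is a small absolute constant. There is a randomized procedure that makes $O(d^3G)$ evaluations and, with probability at least $1/2$, evaluates a point where $f\le\min f+2\alpha$.

*Proof:* We use the shallow cut step of the ellipsoid method [20]. For $v\ne0$, the set

$$\{w:\|w\|\le1,\ v\cdot w\le\|v\|/(2d)\}$$

lies in an explicit ellipsoid whose volume is at most $e^{-1/(8d)}$ times that of the unit ball. Start with the ball circumscribing the cube and make $I=\lceil8d^2G\rceil$ cuts. Define

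$$\varrho=\frac1{8d^{3/2}},\qquad\kappa=\frac1{16d},\qquad\tau=\frac{\varrho\kappa}{4dGI}.$$

For small $c$ we have $\xi\le\alpha\tau/(12\sqrt d)$.

At each step, use coordinates in which the current ellipsoid is the unit ball. If the concentric ball of radius $1/(2d)$ is not inside the cube, then a facet of the cube gives a cut that removes no point of the cube. Otherwise, draw $u$ uniformly from $[0,\varrho]^d$. Let $v_i$ be the measured value of $[f(u+\tau e_i)-f(u)]/\tau$, and cut with $v$. If $v=0$, cut in any direction.

The evaluated points lie in the ball of radius $1/(4d)$. On this ball, convexity bounds all partial derivatives by $4d\Omega$. Almost surely the gradient $\gamma=\nabla f(u)$ and the derivatives $\gamma_i'=\partial_if(u+\tau e_i)$ exist. The exact difference quotient lies in $[\gamma_i,\gamma_i']$.

Let $\psi(t)=\mathrm{sign}(t)\ln(1+|t|/\alpha)$. Along each line in direction $e_i$, the function $\psi(\partial_if)$ is non-decreasing with values in $[-G,G]$. Integrating over $u_i$ gives

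$$\mathbb E\{\psi(\gamma_i')-\psi(\gamma_i)\}\le2G\tau/\varrho.$$

By Markov's inequality, all $d$ of these increments are at most $\kappa$, except with probability $1/(2I)$. So with probability at least $1/2$ this holds at every step. Since $\psi'(t)=1/(\alpha+|t|)$, it implies

$$\gamma_i'-\gamma_i\le(e^\kappa-1)(|\gamma_i|+\alpha)\le2\kappa(|\gamma_i|+\alpha).$$

Including the evaluation errors, we obtain

$$3\|v-\gamma\|\le6\kappa(\|\gamma\|+\alpha\sqrt d)+\frac{6\xi\sqrt d}{\tau}\le\frac{3}{8d}\|\gamma\|+\alpha. \tag{12}$$

Shrink the cube toward a minimizer by the factor $\alpha/\Omega$. The resulting set has volume $(\alpha/\Omega)^d$, and $f\le\min f+\alpha$ on it. The final ellipsoid has volume at most $d^{d/2}e^{-dG}$, which is smaller. Hence some point $w$ of this set is removed, necessarily at a step of the second kind. At that step $\|w\|\le1$, $v\cdot w\ge\|v\|/(2d)$, and $\|u\|\le1/(8d)$. Therefore

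$$f(w)-f(u)\ge\gamma\cdot(w-u)\ge\frac3{8d}\|v\|-2\|v-\gamma\|\ge\frac3{8d}\|\gamma\|-3\|v-\gamma\|\ge-\alpha,$$

where the last step uses (12). Thus $f(u)\le\min f+2\alpha$. □

For a cluster $\mathcal C$, let $h^*_{\mathcal C}$ be the maximum of $h$ over vectors in $\Lambda$ supported on $\mathcal C$.

*Lemma 5:* Suppose the other sources are silent except for their part in sweeps. In $O(K^9J^2\ln(K/\eta))$ frames, a cluster can find $z_{\mathcal C}\in\Lambda$ such that, except with probability $\eta/(4K^2)$,

$$h(z_{\mathcal C})\ge h^*_{\mathcal C}-\frac\epsilon{4K}-\frac{6K^2\delta}\mu.$$

*Proof:* For $x\in[0,1]^{\mathcal C}$, let $t(x)=\max[\phi(x),1]$ and $f(x)=-h(x)+K(t(x)-1)$. This function is convex, its range has length at most $\Omega=2K/\mu$, and $\min f\le-h^*_{\mathcal C}$. Since $h$ is concave with $0\le h\le K$,

$$h(x/t(x))\ge h(x)/t(x)\ge-f(x). \tag{13}$$

The member with the least index leads the computation. To evaluate $f(x)$, it announces a vector $\tilde x$ obtained by rounding $x$ down to multiples of $\delta$. This changes $f$ by at most $2K\delta/\mu$. The members announce their values $h_k(\tilde x_k)$ to accuracy $\delta$.

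They then bisect over $y\in[0,\ln(1/\mu)]$, running FILL$(e^{-y}\tilde x,2\delta)$ among themselves and computing the OR of the rejections. A rejection shows that $\ell(\tilde x)>y$, and no rejection shows that $\ell(\tilde x)\le y+3K\delta$. After $O(J)$ steps they know a number $\hat y$ with

$$\ln t(\tilde x)\le\hat y\le\ln t(\tilde x)+4K\delta.$$

This determines $f(x)$ to within $11K^2\delta/\mu$, using $O(K^6J)$ frames.

Apply Lemma 4 with $\alpha=\epsilon/(12K)$. Then $G=O(J)$, and the evaluation error is within the allowed tolerance when $c_0$ is small. Repeat the procedure $O(\ln(K/\eta))$ times and keep the point $x$ with the least measured value. Except with probability $\eta/(4K^2)$, it satisfies $f(x)\le\min f+3\alpha$.

Set $z_{\mathcal C}=e^{-\hat y}\tilde x$ for this point. Then $z_{\mathcal C}\in\Lambda$, and (13) gives

$$h(z_{\mathcal C})\ge-f(\tilde x)-4K^2\delta\ge-f(x)-6K^2\delta/\mu.\qquad\square$$

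### D. The Algorithm and the Derivation of Theorem 2

*End-to-End Control Algorithm 2 (E2E2):* Start with singleton clusters and run $K$ epochs, each with the following steps.

- *Optimization*—There are $K$ turns, with identical timetables of sweeps and FILL frames. In turn $i$, if a newly formed cluster has least index $i$, it computes $z_{\mathcal C}$ by Lemma 5. Unchanged clusters keep their rates.
- *Admission*—All sources run FILL$(z,7K\delta)$.
- *Merging*—The sources build wires by Lemma 3 and learn their new clusters.
- *Back-off*—Every source multiplies $z_k$ by $e^{-8K^2\delta}$.

The algorithm uses at most $F$ frames when $C_0$ is large. Each frame is valid if no earlier frame has failed, so the probability that any frame fails is at most $\eta/4$. The at most $K^2$ uses of Lemma 5 contribute another $\eta/4$, and (5) contributes $\eta/2$. Assume none of these failures occurs.

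At every admission step, $z_{\mathcal C}\in\Lambda$ for each cluster, so Lemma 3 applies. An epoch with a rejection therefore reduces the number of clusters. Hence one of the $K$ epochs has no rejection. In that epoch $\ell(z)\le7K^2\delta+\delta\le8K^2\delta$, so $z\in\Lambda$ after the back-off. From then on there are no rejections and no new clusters, and the final vector $z$ lies in $\Lambda$.

Restricting an optimal vector to each final cluster shows that $\sum_{\mathcal C}h^*_{\mathcal C}\ge h^*$. The back-offs multiply each rate by at least $e^{-8K^3\delta}$ in total. Therefore, for small $c_0$,

$$h(z)\ge h^*-\frac\epsilon4-\frac{6K^3\delta}\mu-8K^4\delta\ge h^*-\frac\epsilon2.$$

Lemma 1 now proves Theorem 2. □

## VI. Layers with Lyapunov Drift

Here we construct tests from drift conditions. In this section, constants may depend on the network and the layer, but not on $\delta$, $p$, or $\epsilon$. The sources need bounds on these constants to set the frame length and the alarm threshold.

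Let $X_k\le Q$ be a non-negative function of the state, such that source $k$ can tell when it exceeds a fixed threshold. Suppose there are constants $M\ge1$ and $a\ge0$, and a function $\Phi$ of the state, such that $Q/M\le\Phi\le MQ$ and $\Phi$ changes by at most $M$ per slot. Suppose also that for every $\delta\in(0,1]$ and every steady input of rate $x$, the conditional expected one-slot change of $\Phi$ is at most $-\delta/M$ in each of the following cases:

- (D1) $\ell(x)\le-\delta$ and $\Phi\ge M/\delta$.
- (D2) For some $k$, $\ell(x_{-k})\le-\delta$ and $\Phi\ge M/\delta+MX_k/\delta^a$.

Condition (D1) is a usual certificate of throughput optimality. Condition (D2) says that session $k$ cannot spoil this certificate while $X_k$ is small.

*Lemma 6:* Under these conditions, for all $\delta,p\le1/2$ the layer has a $(\delta,p)$-test of length $O(\delta^{-2-a}\ln(1/(\delta p)))$.

*Proof:* We use the exponential drift method of [21]. Let $s=\delta/(2M^3)$. When the drift is at most $-\delta/M$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ shows that $e^{s\Phi}$ shrinks in expectation by the factor $1-\delta^2/(4M^4)$. If this drift holds whenever $\Phi\ge b$, then induction gives

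$$\mathbb E\{e^{s\Phi(t)}\}\le e^{-\delta^2t/(4M^4)}e^{s\Phi(0)}+t\,e^{s(b+M)}. \tag{14}$$

If the drift holds only before a stopping time, then (14) holds with the expectation restricted to paths that have not stopped before $t$.

Let $\zeta=C_1\delta^{-1}\ln(1/(\delta p))$, and call a state quiet if $\Phi\le\zeta$. The frame has $T=\lceil C_2\zeta\delta^{-1-a}\rceil$ active slots and $C_3T$ silent slots. Source $k$ raises an alarm if $X_k>2M\zeta$ at any time in the active part. We choose $C_2$ and $C_3$ first, and then take $C_1$ so large that each exceptional event below has probability at most $p/4$.

Suppose $\ell(x)\le-\delta$. Use (D1) and (14) with $b=\zeta$. Markov's inequality and a union bound show that $\Phi\le2\zeta$ throughout the active part, except with probability $O(T^2e^{-s\zeta})$. There is then no alarm.

Suppose instead that $\ell(x_{-k})\le-\delta$ and $\ell(x)\ge\delta$. Until an alarm occurs, (D2) applies with $b=M/\delta+2M^2\zeta\delta^{-a}$. By (14), the probability that there is no alarm and $\Phi(T)>b+\zeta$ is $O(Te^{-s\zeta})$. On the other hand, (2) and Hoeffding's inequality give $Q(T)\ge c\delta T$, except with probability $O(e^{-c\delta^2T})$, for a constant $c>0$. For large $C_2$ we have $c\delta T>M(b+\zeta)$, so there must be an alarm.

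In all cases $\Phi(T)\le\zeta+MT$. During the silent part, (D1) holds with $\delta=1$. For large $C_3$, (14) then shows that the frame ends in a quiet state, except with probability $O(Te^{-\zeta/(2M^3)})$. □

*Corollary 1:* Fix the network and $\eta$. In each of the following cases, with probability at least $1-\eta$, algorithm E2E2 settles on rates with utility at least $g^*-\epsilon$ and long-run average backlog $O(1/\epsilon)$.

(a) The layer has a function $\Phi$ as above satisfying (D1), and it gives the sources one shared bit indicating whether $Q$ exceeds the alarm threshold. The learning time is $\tilde O(\epsilon^{-2})$.

(b) The layer is backpressure applied to weighted backlogs $w_iU_i$, with unknown positive weights and with its maximization accurate to within an additive constant. As in [1], all internal queues can be drained simultaneously at some positive rate, and each source observes its own source queue. The learning time is $\tilde O(\epsilon^{-3})$.

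*Proof:* In case (a), take $X_k=Q$ and $a=0$. Then (D2) is vacuous, because $\Phi\le MQ$.

In case (b), take $\Phi=(\sum_iw_iU_i^2)^{1/2}$, and let $X_k$ be the source queue of session $k$. Suppose $\ell(x_{-k})\le-\delta$. Mix a stationary randomized policy that supports $e^\delta x_{-k}$ with one that drains all queues, using weights $e^{-\delta}$ and $1-e^{-\delta}$. Comparing backpressure with this policy, as in [1, Sec. IV], bounds the drift of $\Phi^2$ by

$$C-c\delta\Phi+CX_k$$

for positive constants $c,C$. The last term comes from the arrivals of session $k$. When $\ell(x)\le-\delta$, we compare with a policy that supports $e^\delta x$ instead, and this term is absent. The drift of $\Phi$ is at most that of $\Phi^2$ divided by $2\Phi$. This gives (D1), and (D2) with $a=1$.

Under (D1), the drift of $(\max[\Phi-M/\delta,0])^2$ is at most $M^2-(2\delta/M)\max[\Phi-M/\delta,0]$. The layer is therefore throughput optimal, with average backlog $O(1/\delta)$ whenever $\ell(x)\le-\delta$. The learning times now follow from Lemma 6 and Theorem 2, and the backlog bound follows from (6). □

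The exponent 2 in part (a) cannot be improved by any method that commits to a steady rate. On a single ON/OFF link with linear utility and demand 1, a rate that is both stable and $\epsilon$-optimal distinguishes ON probability $1/2$ from $1/2+2\epsilon$. Doing so with probability $2/3$ takes $\Omega(\epsilon^{-2})$ slots, even if the channel is observed directly.

## VII. Imperfect Network Layers

If a scheduler comes within a factor $1/2$ of the maximum weight, then cross-layer control nearly achieves the best utility in $\frac12\Lambda$ ([1, Corollary 1]; see also [7]). One might hope that stability on $\frac12\Lambda$ is all that is needed. The next result shows that it is not. The proof uses a hidden set construction of the kind found in oracle lower bounds such as [22].

Take $K$ one-hop sessions with $R=1$, demands 1, and utilities $g_k(r)=r$. For an integer $m$ and a set $Z$ of sessions, the network can serve either any $m$ sessions or all of $Z$ in one slot.

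*Theorem 3:* There is an absolute constant $m_0$ such that, for $m_0\le m\le K$, each of these networks has a layer that is stable under every steady input in $\frac12\Lambda$, and the following holds. Consider any flow controller that is not told $Z$, even a centralized one that sees all backlogs and deliveries. There is a set $Z$ for which $\frac12\Lambda$ contains a point of utility at least $K/10$, and yet, with probability at least $1-2e^{-m/900}$, at most $m$ packets are delivered in each of the first $e^{m/100}$ slots.

*Proof:* Let $I$ be the set of sessions that inject a packet in the current slot. Call the slot *flagged* if $|I|\ge0.8m$ and $|I\cap Z|\ge|I|/3$. In a flagged slot the layer uses a maximum weight schedule. In any other slot it serves the $m$ longest queues, breaking ties by index. Weights are the backlogs at the start of the slot.

Take a steady input with $x\in\frac12\Lambda$. Then $x_k\le1/2$ for all $k$, and $\sum_{k\notin Z}x_k\le m/2$. There are two cases.

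- If $\sum_kx_k\le0.9m$, then some mixture of $m$-session schedules strictly dominates $x$. The layer achieves at least the weight of this mixture in every slot.
- If $\sum_kx_k>0.9m$, then for large $m_0$, Chernoff bounds give $|I|\ge0.85m$ and $|I\setminus Z|\le0.55m$ with probability at least $3/4$. Such a slot is flagged. Flags are independent of the current backlog, so the expected weight is at least $3/4$ of the maximum.

In both cases the expected weight served is at least that of a fixed vector strictly dominating $x$. The usual quadratic drift argument [2] then gives stability.

Now put each session in $Z$ independently with probability $1/4$. Run the controller against a reference layer that never flags. The resulting sets $I$ are independent of $Z$. By Hoeffding's inequality, each meets the flag condition with probability at most

$$e^{-2(1/12)^2(0.8m)}=e^{-m/90}.$$

The actual run agrees with the reference run until the first flag. Hence a flag occurs within $e^{m/100}$ slots with probability at most $e^{-m/900}$.

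For large $m_0$, we have $|Z|\ge K/5$ with probability at least $1/2$. So some set $Z$ of at least this size has flag probability at most $2e^{-m/900}$. For this set, giving rate $1/2$ to each member of $Z$ is a point of $\frac12\Lambda$ with utility at least $K/10$. □

Taking $m$ to be a small constant times $K$ keeps the controller at an arbitrarily small constant fraction of the benchmark for a time exponential in $K$.

## VIII. Conclusion

We have determined when fair flow control can be separated from routing and scheduling, for throughput optimal layers that reset when idle. The only obstruction is a set of sessions that competes with the others but cannot sense them. Schedulers that protect sessions, such as fair queueing, can create exactly this obstruction. When sessions can detect the overloads they cause, a small number of tests replaces the price, and the long-run congestion is that of the underlying layer. Exact throughput optimality matters for this speed, since stability on half of the capacity region is not enough.

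Our algorithms assume cooperative sources, a common clock, and fixed statistics, and they fail with a small prescribed probability. Their dependence on the number of sessions is far from practical. Reducing this dependence, and allowing sessions to come and go, are natural next problems.
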